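# Projection Inequality and Recovery of Sparse Signals on Almost Every Support

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Wang and Xu proved that constrained $\ell_1$ minimization stably recovers $k$-sparse signals when $\delta_{1.25k}+\theta_{k,1.25k}<1$. Later work found sharp conditions for recovery on every support, such as $\delta_k<1/3$ and $\delta_{2k}<1/\sqrt2$. We show that, for matrices with unit columns, very few supports need any such condition. If $\delta_k\le\delta$ for any fixed $\delta<1$, and $k$ and $p/k$ exceed a constant, then stable recovery holds for all signals on all but a fraction $\exp(-ck\min\{\log(p/k),\sqrt k\})$ of the supports. The bound $1$ is optimal. A more general form of the condition is met by normalized Gaussian matrices down to their phase transition $n\sim2k\log(p/k)$. The proof builds a dual certificate one column at a time. It rests on a Projection Inequality, which limits the number of columns having a large projection on a subspace of low dimension.

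**Keywords:** $\ell_1$ minimization, dual certificate, Projection Inequality, restricted isometry property, sparse recovery.

## 1 Introduction

In compressed sensing one estimates a sparse vector $\beta\in\mathbb R^p$ from
$$y=\Phi\beta+z,\tag{1}$$
where $\Phi$ is a known $n\times p$ matrix and $z$ is noise. Unless stated otherwise, the columns $\phi_1,\dots,\phi_p$ of $\Phi$ have unit $\ell_2$ norm. This is the normalization under which Gaussian noise is treated in [4, 11]. Given a set $\mathcal B$ containing the noise, the $\ell_1$ estimator is any solution of
$$(P_{\mathcal B})\qquad \min_{\xi\in\mathbb R^p}\|\xi\|_1\quad\text{subject to}\quad y-\Phi\xi\in\mathcal B .$$

Its analysis usually relies on two constants of Candès and Tao [10]. The *restricted isometry constant* $\delta_k$ is the maximum of $|\|\Phi x\|_2^2-1|$ over $k$-sparse unit vectors. The *restricted orthogonality constant* $\theta_{k,k'}$ is the maximum of $|\langle\Phi x,\Phi x'\rangle|$ over disjointly supported unit vectors that are $k$-sparse and $k'$-sparse.

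The condition $\delta_{2k}+\theta_{k,2k}<1$ of [11] was relaxed to $\delta_{1.5k}+\theta_{k,1.5k}<1$ in [6]. The main theorem of Cai, Wang and Xu [4] relaxes it further to
$$\delta_{1.25k}+\theta_{k,1.25k}<1.\tag{2}$$
Cai and Zhang then obtained the sharp conditions $\delta_k+\theta_{k,k}<1$ in [7] and $\delta_{tk}<\sqrt{(t-1)/t}$, $t\ge4/3$, in [8]. Zhang and Li [22] proved that the sharp bound for $t<4/3$ is $t/(4-t)$, and Zhang [23] has recently extended these thresholds to the Lasso. All of these results protect against the worst support. Even with unit columns, no result of that kind can reach $\delta_k<1/2$, by an example in [5].

This paper shows that, outside a very small family of supports, (2) can be replaced by
$$\delta_k<1.$$
The orthogonality constant disappears, the order drops to $k$, and the bound $1$ cannot be raised. Throughout we write
$$M=\min\{\log(p/k),\ \sqrt k\}.$$
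For Gaussian noise the result reads as follows.

**Theorem 1** *For every $0\le\delta<1$ there are $c,C>0$ with the following property. Let $k\ge C$ and $p\ge Ck$, and let $\Phi$ have unit columns and satisfy $\delta_k\le\delta$. Then there is a family $\mathcal G$, containing all but a fraction $e^{-ckM}$ of the $k$-subsets of $\{1,\dots,p\}$, such that the following holds in model (1) with $z\sim N(0,\sigma^2I_n)$, for every $\beta$ supported in a member of $\mathcal G$.*

*With probability at least $1-1/\sqrt{\pi\log p}$, every $\ell_1$ minimizer $\hat\beta^{DS}$ under the constraint $\|\Phi^T(y-\Phi\xi)\|_\infty\le\sigma\sqrt{2\log p}$ satisfies*
$$\|\hat\beta^{DS}-\beta\|_2\le\frac{240}{(1-\delta)^{5/2}}\,\sqrt k\,\sigma\sqrt{2\log p}.\tag{3}$$
*With probability at least $1-1/n$, every $\ell_1$ minimizer $\hat\beta^{\ell_2}$ under the constraint $\|y-\Phi\xi\|_2\le\sigma\sqrt{n+2\sqrt{n\log n}}$ satisfies*
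$$\|\hat\beta^{\ell_2}-\beta\|_2\le\frac{40}{(1-\delta)^{3/2}}\,\sigma\sqrt{n+2\sqrt{n\log n}}.\tag{4}$$

The estimators and the rates are those of [4, Theorem 1]. The matrix is deterministic, and the signs and magnitudes of $\beta$ are arbitrary. If the columns are put in uniformly random order, then (3) and (4) hold for *every* fixed $k$-sparse $\beta$, with $e^{-ckM}$ added to the failure probability.

The weaker hypothesis has two costs. The first is the exceptional family. It is unavoidable, and for $\delta\ge1/2$ and $\log(p/k)\le\sqrt k$ our bound $(k/p)^{ck}$ on its relative size is optimal up to the value of $c$. The second is that the constants are large and have not been optimized. When (2) holds, the bounds of [4, 7] remain available and have smaller numerical factors.

Recovery on most supports has been studied under other hypotheses, notably by Tropp [21], Candès and Plan [9], and Barg, Mazumdar and Wang [1]. These works assume small coherence. For instance, [9] requires coherence $O(1/\log p)$, sparsity $k=O(p/(\|\Phi\|^2\log p))$ and random signs. Neither of the two matrix conditions follows from (2). To our knowledge, no earlier result gives $\ell_1$ recovery on most supports under $\delta_k\le\delta$, or even under $\delta_{2k}\le\delta$, for every $\delta<1$.

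The result also bears on random matrices. For Gaussian matrices, the classical restricted isometry conditions require many more measurements than $\ell_1$ minimization actually needs [3]. The general condition of Theorem 2 below holds as soon as $n\ge(2+\epsilon)k\log(p/k)$, asymptotically, which is the threshold found by Donoho and Tanner [13].

Section 2 collects notation and three simple lemmas. Section 3 states the Projection Inequality and proves the results on exact and stable recovery. Section 4 deduces Theorem 1. Section 5 lists special cases and shows in what sense the results are optimal. Three proofs are given in the Appendix.

## 2 Preliminaries

Let $\Lambda_{\min}(s)$ and $\Lambda_{\max}(s)$ be the minimum and maximum of $\|\Phi x\|_2^2$ over $s$-sparse unit vectors. Non-integer orders are rounded up. Thus
$$1-\delta_s\le\Lambda_{\min}(s)\le1\le\Lambda_{\max}(s)\le1+\delta_s .$$
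We write $h_T$ for the vector that equals $h$ on $T$ and vanishes elsewhere. A matrix and its transpose have the same norm, so
$$\sum_{l\in S}\langle\phi_l,v\rangle^2\le\Lambda_{\max}(|S|)\,\|v\|_2^2\qquad(v\in\mathbb R^n).\tag{5}$$

The first lemma is a one-sided form of an inequality found in Koiran and Zouzias [17].

**Lemma 1** *For integers $2\le s\le m\le p$,*
$$\Lambda_{\max}(m)-1\le\frac{m-1}{s-1}\,(\Lambda_{\max}(s)-1).$$

*Proof.* The matrix $K=\Phi^T\Phi-I$ has zero diagonal. Let $x$ be a unit vector supported in a set of size $m$, and let $S$ be a uniform $s$-subset of that set. Then
$$\frac{s(s-1)}{m(m-1)}\,x^TKx=\mathbb E\,x_S^TKx_S\le(\Lambda_{\max}(s)-1)\frac sm .\qquad\blacksquare$$

**Lemma 2** *Suppose $\Lambda_{\max}(k)\le U$, $a>0$ and $U\|v\|_2^2\le a^2k$. Then at most $U\|v\|_2^2/a^2$ indices $l$ satisfy $|\langle\phi_l,v\rangle|>a$.*

*Proof.* By (5), any set $J$ of such indices with $1\le|J|\le k$ satisfies $|J|<U\|v\|_2^2/a^2\le k$. So there are fewer than $k$ such indices in all, and the same bound applies to the whole set. ∎

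The next estimate is standard.

**Lemma 3** *If $\Lambda_{\min}(j)\ge L>0$, then every $h\in\mathbb R^p$ satisfies*
$$\|h\|_2\le\frac1{\sqrt L}\left(\|\Phi h\|_2+2\sqrt{\frac{\Lambda_{\max}(j)}{j}}\,\|h\|_1\right).$$

*Proof.* Split $h$ into blocks $h_0,h_1,\dots$ of $j$ entries, in order of decreasing magnitude. Then $\Sigma=\sum_{i\ge1}\|h_i\|_2\le\|h\|_1/\sqrt j$. Combine $\sqrt L\|h_0\|_2\le\|\Phi h\|_2+\sqrt{\Lambda_{\max}(j)}\,\Sigma$ with $\|h\|_2\le\|h_0\|_2+\Sigma$ and $L\le\Lambda_{\max}(j)$. ∎

Finally, suppose that $\beta$ is feasible for $(P_{\mathcal B})$, that $\hat\beta$ is a solution, and that $h=\hat\beta-\beta$. Since $\|\hat\beta\|_1\le\|\beta\|_1$, the triangle inequality gives, for every set $T$,
$$\|h_{T^c}\|_1\le\|h_T\|_1+2\|\beta_{T^c}\|_1.\tag{6}$$

## 3 Projection Inequality, Exact and Stable Recovery

### 3.1 The Projection Inequality

**Lemma 4 (Projection Inequality)** *Suppose $\Lambda_{\max}(k)\le U$, $0<\gamma\le1$ and $k\ge12U/\gamma^2$. Let $r\ge k$, and let $Q$ be an orthogonal projection in $\mathbb R^n$ of rank at most $r$. Then*
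$$\#\{i:\|Q\phi_i\|_2>\gamma\}\le k\exp\left(\frac{7Ur}{\gamma^2k}\right).\tag{7}$$

The proof is in the Appendix. The inequality is a relative of the estimates of Carl and Pajor [12] and Gluskin [15] for polytopes with few vertices.

**Remark 1** Take any subspace whose dimension is a small multiple of $k\log(p/k)$. By (7), a random column is almost orthogonal to it with high probability. The subspace may depend in any way on the columns drawn earlier.

### 3.2 Exact Recovery of Sparse Signals

We first consider $y=\Phi\beta$ and $\mathcal B=\{0\}$.

**Theorem 2** *Fix $t>0$, $0\le\tau<1$, $0<L\le1$ and $\rho$ with $\max\{\tau,1-L\}<\rho<1$. There are $c,C>0$, depending only on these four numbers, with the following property. Let $k\ge C$, $p\ge Ck$ and $j=\min\{\lceil tk\rceil,k\}$. Suppose $\Phi$ has unit columns and*
$$\Lambda_{\max}(tk)\le1+\tau^2t,\qquad\Lambda_{\min}(j)\ge L.\tag{8}$$
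*Then all but a fraction $e^{-ckM}$ of the $k$-subsets $T$ satisfy*
$$\|h_T\|_1\le\rho\|h_{T^c}\|_1+\tfrac32\sqrt k\,\|\Phi h\|_2\qquad\text{for all }h\in\mathbb R^p.\tag{9}$$
*For each such $T$, every $\beta$ supported in $T$ is the unique solution of $(P_{\{0\}})$.*

**Remark 2** If $\delta_k\le\delta<1$, then (8) holds with $t=1$, $\tau=\sqrt\delta$ and $L=1-\delta$. One may then take $\rho=(1+\delta)/2$.

The main step is the construction of a dual certificate, in the sense of [10], for most of the indices in $T$.

**Proposition 1** *Fix $U\ge1$, $0\le\nu<1$, $0<\gamma\le(1-\nu)/8$ and $0<\epsilon<1$. There are $c,C>0$, depending only on $U,\gamma,\epsilon$, with the following property. Let $k\ge C$ and $p\ge Ck$, and suppose*
$$\Lambda_{\max}(k)\le U,\qquad\Lambda_{\max}(m)\le U+\frac{\nu^2m}{k}\ \ (1\le m\le p),\qquad|\langle\phi_i,\phi_l\rangle|\le\nu\ \ (i\ne l).\tag{10}$$
*Then for all but a fraction $e^{-ckM}$ of the $k$-subsets $T$, and for every $x\in\{-1,1\}^T$, there are $A\subseteq T$ with $|T\setminus A|\le\epsilon k$ and $v\in\mathbb R^n$ such that*
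$$\langle\phi_l,v\rangle=x_l\ \ (l\in A),\qquad|\langle\phi_l,v\rangle|\le\nu+6\gamma\ \ (l\notin A),\qquad\|v\|_2\le\frac{\sqrt{|A|}}{1-\gamma}.\tag{11}$$

The proof borrows three ideas. Building a certificate in stages from fresh randomness is the idea of Gross's golfing scheme [16], where the randomness lies in the measurements. Freezing constraints that are nearly tight comes from discrepancy theory [2, 19]. So does the control of an exponential potential [20] by moving orthogonally to its gradient and to the leading eigenvectors of its Hessian, as in Levy, Ramadas and Rothvoss [18]. The Projection Inequality lets us impose all these restrictions while hardly changing the next column.

*Proof.* Put
$$\kappa=\frac1{1-\gamma},\qquad\lambda=\frac{\gamma^4}{42U^2}\,M.$$
Since $\gamma\le1/8$, we have $\kappa\le\min\{8/7,\,1+2\gamma\}$. Take $C$ so large that $\lambda\ge1$, $k\ge12U/\gamma^2$ and $p\ge2k$. The definition of $M$ then gives
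$$2U\lambda^2\le k,\qquad2U\lambda^2e^{3\lambda}\le e^{7U\lambda}\le e^M\le p/k.\tag{12}$$

Call $i$ and $l$ *neighbors* if $|\langle\phi_i,\phi_l\rangle|>\gamma$. Every index is its own neighbor. By Lemma 2, it has at most $U/\gamma^2$ neighbors.

Fix a sequence of $k$ signs. Draw the elements of $T$ one at a time, uniformly without replacement, and give the $m$th element drawn the $m$th sign. This defines $x\in\{-1,1\}^T$. Starting from $A=\emptyset$ and $v=0$, we maintain a pair $(A,v)$ satisfying (11). Write $w_l=\langle\phi_l,v\rangle$, and note that (11) implies $|w_l|\le1$ for all $l$.

*Step 1: a subspace to avoid.* Given the current pair, let
$$S=\{l:|w_l|>\nu+3\gamma\}.$$
Then $A\subseteq S$. Since $\nu+3\gamma\ge\kappa\nu+\gamma$, it follows from (5), (10) and (11) that
$$|S|(\kappa\nu+\gamma)^2\le\left(U+\frac{\nu^2|S|}k\right)\kappa^2k .$$
Hence $|S|\le2Uk/\gamma^2$. Next define
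$$\Omega=\sum_{l=1}^p\cosh(\lambda w_l),\qquad g=\sum_{l=1}^p\sinh(\lambda w_l)\phi_l,\qquad H=\sum_{l=1}^p\cosh(\lambda w_l)\phi_l\phi_l^T .$$
The matrix $H$ is positive semidefinite with trace $\Omega$. So at most $4\lambda k/\gamma$ of its eigenvalues exceed $\gamma\Omega/(4\lambda k)$.

Let $Q$ be the orthogonal projection onto the span of the corresponding eigenvectors, the vectors $v$ and $g$, and the columns $\phi_l$ with $l\in S$. Its rank is at most
$$\frac{4\lambda k}\gamma+2+\frac{2Uk}{\gamma^2}\le\frac{3U\lambda k}{\gamma^2}.$$
The Projection Inequality and the choice of $\lambda$ yield
$$\#\{i:\|Q\phi_i\|_2>\gamma\}\le ke^{M/2}\le pe^{-M/2}.\tag{13}$$

*Step 2: the update.* Draw the next index $i$. *Reject* it if $\|Q\phi_i\|_2>\gamma$, or if it has a neighbor $l$ with $|w_l|>\gamma$. In that case $(A,v)$ is unchanged. Otherwise add $i$ to $A$ and replace $v$ by $v+d$, where
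$$d=a(I-Q)\phi_i,\qquad a=\frac{x_i-w_i}{1-\|Q\phi_i\|_2^2}.$$

We check that (11) is preserved. Since $|w_i|\le\gamma$, we have $|a|\le(1+\gamma)/(1-\gamma^2)=\kappa$. So $\|d\|_2\le\kappa$, and because $d\perp v$, the quantity $\|v\|_2^2$ increases by at most $\kappa^2$. The new value of $w_i$ is $x_i$. The values $w_l$ with $l\in S$ do not change, and this covers the earlier members of $A$.

For $l\notin S\cup\{i\}$ we have
$$|\langle\phi_l,d\rangle|\le\kappa\left(|\langle\phi_l,\phi_i\rangle|+\gamma\right).$$
If $l$ is not a neighbor of $i$, the new value of $|w_l|$ is at most $\nu+3\gamma+2\kappa\gamma\le\nu+6\gamma$. If $l$ is a neighbor of $i$, the old value was at most $\gamma$, so the new one is at most $\gamma+\kappa(\nu+\gamma)\le\nu+6\gamma$.

*Step 3: the potential stays small.* For real $u$ and $b$, the addition formula gives
$$\cosh(u+b)\le\cosh u+b\sinh u+(e^{|b|}-1-|b|)\cosh u .$$
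At an accepted step, apply this with $u=\lambda w_l$ and $b=b_l=\lambda\langle\phi_l,d\rangle$, and sum over $l$. The linear terms add up to $\lambda\langle g,d\rangle=0$.

For $|b|\le1$ we have $e^{|b|}-1-|b|\le b^2$. So the remainder terms with $|b_l|\le1$ contribute at most
$$\lambda^2d^THd\le\lambda^2\,\frac{\gamma\Omega}{4\lambda k}\,\|d\|_2^2\le\frac{\gamma\lambda}{2k}\,\Omega .$$
By Lemma 2 and (12), at most $2U\lambda^2$ indices have $|b_l|>1$. Each contributes at most $e^{3\lambda}$, since $|w_l|\le1$ and $|b_l|\le2\lambda$. The new value of $\Omega$ is therefore at most
$$\left(1+\frac{\gamma\lambda}{2k}\right)\Omega+2U\lambda^2e^{3\lambda}.$$
Initially $\Omega=p$, and there are at most $k$ updates. By (12), at every stage and for every outcome of the draws,
$$\Omega\le2p\,e^{\gamma\lambda/2}.$$
Consequently
$$\#\{l:|w_l|>\gamma\}\le\frac{\Omega}{\cosh(\gamma\lambda)}\le4p\,e^{-\gamma\lambda/2}.\tag{14}$$

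*Step 4: rejections are rare.* The projection $Q$ and the numbers $w_l$ are determined by the earlier draws. By (13), (14) and the bound on the number of neighbors, at most $5U\gamma^{-2}pe^{-\gamma\lambda/2}$ indices would be rejected if drawn next. At least $p/2$ indices remain to be drawn from. So, conditionally on the past, a step is a rejection with probability at most
$$q=10U\gamma^{-2}e^{-\gamma\lambda/2}.$$

Enlarge $C$, and with it the lower bound on $\lambda$, so that $4q^\epsilon\le e^{-\epsilon\gamma\lambda/4}$. In particular $q<1$. Any given $\lceil\epsilon k\rceil$ steps are all rejections with probability at most $q^{\epsilon k}$. There are at most $2^k$ such sets of steps, and there are $2^k$ sign sequences. Hence, outside an event of probability
$$4^kq^{\epsilon k}\le e^{-\epsilon\gamma\lambda k/4},$$
every sign sequence leads to at most $\epsilon k$ rejections. The set $T$ is uniformly distributed, and every $x\in\{-1,1\}^T$ arises from some sign sequence. This proves the proposition with $c=\epsilon\gamma^5/(168U^2)$. ∎

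*Proof of Theorem 2.* Let $\nu$ be the midpoint of $\max\{\tau,1-L\}$ and $\rho$, and set
$$U=t+2,\qquad\gamma=\frac{\rho-\nu}8,\qquad\epsilon=\frac{\gamma^2L\min\{t,1\}}{16U}.$$

We first verify (10). Since $\nu>\tau$, Lemma 1 shows that for large $k$ and $m\ge\lceil tk\rceil$,
$$\Lambda_{\max}(m)\le1+\frac{\tau^2t\,m}{tk-1}\le1+\frac{\nu^2m}k .$$
For smaller $m$ we have $\Lambda_{\max}(m)\le1+t$. This gives the first two conditions in (10). For large $k$ we also have $j\ge2$, so $|\langle\phi_i,\phi_l\rangle|\le1-\Lambda_{\min}(2)\le1-L\le\nu$ for $i\ne l$.

Let $T$ be a set for which the conclusion of Proposition 1 holds, and let $h\in\mathbb R^p$. Choose signs with $x_lh_l=|h_l|$ on $T$, and take $A$ and $v$ as in (11). Since $\nu+6\gamma=\rho-2\gamma$,
$$\frac{\sqrt k}{1-\gamma}\|\Phi h\|_2\ge\langle v,\Phi h\rangle\ge\|h_T\|_1-2\|h_{T\setminus A}\|_1-(\rho-2\gamma)\|h_{T^c}\|_1 .$$
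By Lemma 3 and the choice of $\epsilon$,
$$2\|h_{T\setminus A}\|_1\le2\sqrt{\epsilon k}\,\|h\|_2\le\gamma\sqrt k\,\|\Phi h\|_2+\gamma\|h\|_1 .$$
Together these give
$$(1-\gamma)\|h_T\|_1\le(\rho-\gamma)\|h_{T^c}\|_1+\left(\frac1{1-\gamma}+\gamma\right)\sqrt k\,\|\Phi h\|_2 .$$
Now (9) follows, because $(\rho-\gamma)/(1-\gamma)\le\rho$ and $\frac87(\frac87+\frac18)<\frac32$.

Finally, let $\beta$ be supported in $T$, let $\hat\beta$ solve $(P_{\{0\}})$, and put $h=\hat\beta-\beta$. Then $\Phi h=0$, so (6) and (9) give $\|h_{T^c}\|_1\le\|h_T\|_1\le\rho\|h_{T^c}\|_1$. Hence $h=0$. ∎

### 3.3 Recovery in the Presence of Errors

Inequality (9) is a robust null space property relative to $T$, and error bounds follow from it in the usual way [14, Chapter 4]. Let $\hat\beta^{DS}$ and $\hat\beta^{\ell_2}$ solve $(P_{\mathcal B})$ with $\mathcal B=\{z:\|\Phi^Tz\|_\infty\le\eta\}$ and $\mathcal B=\{z:\|z\|_2\le\eta\}$, respectively. The signal need not be sparse.

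**Theorem 3** *Under the hypotheses of Theorem 2, let $T$ satisfy (9), and put*
$$D=\frac1{1-\rho}\sqrt{\frac{k\,\Lambda_{\max}(j)}{jL}} .$$
*For every $\beta\in\mathbb R^p$ and every $z$ in the respective set $\mathcal B$,*
$$\|\hat\beta^{DS}-\beta\|_2\le D\left(\frac{42\sqrt k\,\eta}{1-\rho}+\frac{18\|\beta_{T^c}\|_1}{\sqrt k}\right),\qquad
\|\hat\beta^{\ell_2}-\beta\|_2\le D\left(14\eta+\frac{8\|\beta_{T^c}\|_1}{\sqrt k}\right).$$

The calculation is given in the Appendix.

## 4 Gaussian Noise

Let $z\sim N(0,\sigma^2I_n)$. Then
$$P\left(\|\Phi^Tz\|_\infty>\sigma\sqrt{2\log p}\right)\le\frac1{\sqrt{\pi\log p}},\qquad P\left(\|z\|_2>\sigma\sqrt{n+2\sqrt{n\log n}}\right)\le\frac1n.\tag{15}$$
The first inequality follows from the normal tail bound and a union bound over the columns. The second is proved in [6] and restated in [4, Lemma 3].

*Proof of Theorem 1.* Choose the parameters as in Remark 2, and let $\mathcal G$ be the family of sets satisfying (9). Theorem 2 bounds the fraction of sets outside $\mathcal G$. Here $j=k$, $1-\rho=(1-\delta)/2$ and $\Lambda_{\max}(k)\le2$, so $D\le2\sqrt2\,(1-\delta)^{-3/2}$. Apply Theorem 3 outside the events in (15), with $\beta_{T^c}=0$. Since $168\sqrt2<240$ and $28\sqrt2<40$, we obtain (3) and (4). ∎

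## 5 Discussions

Each of the following conditions implies (8) for suitable parameters. The inequalities are understood to hold with a fixed margin, on which $c$ and $C$ depend.

1. $\delta_k<1$. The sharp bound for all supports and general matrices is $1/3$.
2. $\delta_{tk}<t$, for a fixed $0<t\le1$. The corresponding bound is $t/(4-t)$.
3. $\Lambda_{\min}(k)>0$ and $\theta_{k,k}<1$.
4. $\Lambda_{\min}(k)>0$ and $\Lambda_{\max}(tk)<1+t$, for a fixed $t\ge1$.

Only Condition 3 needs an argument. Let $K=\Phi^T\Phi-I$, let $x$ be a $k$-sparse unit vector, and let $R$ be a uniformly random subset of the coordinates. Then $x^TKx=4\,\mathbb E\,x_R^TKx_{R^c}\le2\theta_{k,k}$. For an integer $t$, splitting a $tk$-sparse vector into $t$ blocks now gives $\Lambda_{\max}(tk)\le1+(t+1)\theta_{k,k}$. This implies Condition 4 when $t$ is large.

**The bound $\delta_k<1$ is optimal.** The matrix $[\,I\ \ I\,]$ has unit columns and $\delta_s=1$ for all $s\ge2$. No nonzero signal is the unique $\ell_1$ minimizer for its measurements.

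**Exceptional supports are necessary.** As in [5], take $2k$ unit vectors with pairwise inner products $-1/(2k-1)$, where $k\ge2$. Add $p-2k$ orthonormal columns orthogonal to them. Then $\delta_k=(k-1)/(2k-1)<1/2$. The first $2k$ columns sum to zero, so two distinct $k$-sparse signals have the same measurements. The exceptional fraction is therefore at least $\binom pk^{-1}\ge(k/ep)^k$. For $p=2k$ every support fails, so some lower bound on $p/k$ is also needed.

For the remaining two points we use random matrices. The following facts are of a familiar kind (compare [3, 13, 15]), and the Appendix proves them in the form we need.

**Proposition 2** *Let the columns of $\Phi$ be independent and uniform on the unit sphere. Suppose $k\to\infty$, $p/k\to\infty$ and $2k\log(p/k)/n\to\alpha\in(0,2]$. Fix $t>0$ and $0<b<\sqrt\alpha$. The following hold with probability tending to one.*

*(a) $\Lambda_{\max}(tk)\le(1+\sqrt{\alpha t})^2+o(1)$ and $\Lambda_{\min}(k)\ge0.01$.*

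*(b) If $p=k^2$, then for every $T$ with $|T|\le k$ and every $u\in\mathbb R^n$ there is $\xi$ supported outside $T$ with $\Phi\xi=u$ and $\|\xi\|_1\le\sqrt k\,\|u\|_2/b$.*

**The bound $\tau<1$ is optimal.** By (a), these matrices satisfy (8) with $L=0.01$ and any $\tau>\sqrt\alpha$, once $t$ is large. Thus Theorem 2 applies whenever $\alpha<1$.

Now let $\alpha>1$ and $p=k^2$, and take $b>1$. By averaging over signs, every $k$-set $T$ carries a sign vector $x$ with $\|\Phi x\|_2\le\sqrt k$. By (b), some $\xi$ has $\Phi\xi=\Phi x$ and $\|\xi\|_1\le k/b<\|x\|_1$. So recovery fails on every support. Hence for each $\tau>1$, condition (8) with $t$ large does not imply recovery on any support.

**The normalization cannot be dropped.** Take $\alpha=0.1$ and $p=2k^2$, and multiply the first $k^2$ columns by $0.1$. By (a), the resulting matrix has $\delta_k\le1-10^{-4}$. Almost every $T$ contains $k'\ge k/4$ short columns, and these carry a sign vector $x$ with $\|\Phi x\|_2\le0.1\sqrt{k'}$. Apply (b) to the last $k^2$ columns with $b=0.3$. It gives $\xi$ with $\Phi\xi=\Phi x$ and $\|\xi\|_1\le\sqrt{kk'}/3<k'=\|x\|_1$.

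Three questions remain open. We do not know the best bound in Condition 2 when $t<1$. We do not know whether $M$ can always be replaced by $\log(p/k)$. Finally, our proof of Theorem 1 needs $p/k$ to be exponential in a power of $1/(1-\delta)$, and a smaller ratio may suffice.

## APPENDIX

### A-1 Proof of the Projection Inequality (Lemma 4)

Put $b=\sqrt{3Ur/(\gamma^2k)}$. The hypotheses give $b^2\ge3$ and $4b^2\le r$. Let $g\sim N(0,I_n)$, and define the events
$$E_i=\left\{\|Qg\|_2^2\le3r\ \text{ and }\ |\langle\phi_i,Qg\rangle|>\gamma b\right\}.$$
Since $3Ur=(\gamma b)^2k$, Lemma 2 shows that at most $k$ of these events occur together. Thus $\sum_iP(E_i)\le k$.

Suppose $\|Q\phi_i\|_2>\gamma$. Write $Qg=g_1u+g'$, where $u=Q\phi_i/\|Q\phi_i\|_2$ and $g'\perp u$. Then $g_1$ is standard normal, $g'$ is independent of $g_1$, and $\mathbb E\|g'\|_2^2\le r$. The event $E_i$ occurs whenever $b\le|g_1|\le2b$ and $\|g'\|_2^2\le2r$. By Markov's inequality the second condition has probability at least $1/2$, so
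$$P(E_i)\ge\frac{2b}{\sqrt{2\pi}}\,e^{-2b^2}\cdot\frac12\ge e^{-1-2b^2}\ge e^{-7b^2/3}.$$
The number of such $i$ is therefore at most $ke^{7b^2/3}$, which is (7). ∎

### A-2 Proof of Theorem 3

Let $h=\hat\beta-\beta$, $E=\|\Phi h\|_2$ and $\Delta=\|\beta_{T^c}\|_1/\sqrt k$. By (6) and (9),
$$(1-\rho)\|h_T\|_1\le\sqrt k\left(\tfrac32E+2\rho\Delta\right).$$
Using (6) again,
$$\|h\|_1\le2\|h_T\|_1+2\sqrt k\,\Delta\le\frac{\sqrt k\,(3E+4\Delta)}{1-\rho}.\tag{16}$$
Since $D\ge L^{-1/2}$, Lemma 3 and (16) give
$$\|h\|_2\le D(7E+8\Delta).\tag{17}$$

**Case I.** $\mathcal B=\{z:\|z\|_2\le\eta\}$. Both $\beta$ and $\hat\beta$ are feasible, so $E\le2\eta$. Substitute this in (17).

**Case II.** $\mathcal B=\{z:\|\Phi^Tz\|_\infty\le\eta\}$. Now $\|\Phi^T\Phi h\|_\infty\le2\eta$. With $a=6\sqrt k\,\eta/(1-\rho)$, inequality (16) gives
$$E^2\le2\eta\|h\|_1\le a\left(E+\tfrac43\Delta\right).$$
Hence $E\le a+\frac43\Delta$, and (17) yields $\|h\|_2\le D(7a+18\Delta)$. ∎

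### A-3 Proof of Proposition 2

(a) Obtain $\Phi$ by normalizing the columns of a matrix $G$ with independent $N(0,1/n)$ entries. Since $\log p=o(n)$, all columns of $G$ have norm $1+o(1)$ with probability tending to one. So it suffices to treat $G$.

Let $s=\lceil tk\rceil$. Then $s=o(n)$ and $\log\binom ps\le(\alpha t/2+o(1))n$. A fixed $n\times s$ submatrix of $G$ has norm greater than $1+\sqrt{s/n}+u$ with probability at most $e^{-nu^2/2}$ [14, Theorem 9.26]. A union bound gives the estimate for $\Lambda_{\max}$. In particular, all $n\times k$ submatrices have norm at most $2.5$ with probability tending to one.

For a fixed unit vector $x$, the Chernoff bound for $\chi^2_n$ gives $P(\|Gx\|_2\le e^{-2})\le e^{-3n/2}$. Take a $0.01$-net of the unit sphere on each $k$-set. These nets have at most $\binom pk201^k\le e^{(1+o(1))n}$ points in all. So, with probability tending to one, $\|Gx\|_2\ge e^{-2}-0.025>0.11$ for all $k$-sparse unit vectors $x$.

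(b) Choose $b<b_1<b_2<\sqrt\alpha$. For a fixed unit vector $v$, the variable $\langle\phi_l,v\rangle$ has density $c_n(1-x^2)^{(n-3)/2}$, where $c_n\sim\sqrt{n/(2\pi)}$. Integrate over $[b_1/\sqrt k,\,b_2/\sqrt k]$ and use $n\sim2k\log k/\alpha$. This gives
$$P\left(\langle\phi_l,v\rangle\ge b_1/\sqrt k\right)\ge k^{-b_2^2/\alpha-o(1)}\ge k^{\zeta-1}$$
for some fixed $\zeta>0$ and all large $k$. The number of such columns is binomial with mean at least $k^{1+\zeta}$. It is at most $k$ with probability at most $\exp(-k^{1+\zeta}/8)$.

The unit sphere has a net of mesh $(b_1-b)/\sqrt k$ with $\exp(O(k\log^2k))$ points. By a union bound, with probability tending to one, every unit vector $v$ has more than $k$ columns with $\langle\phi_l,v\rangle\ge b/\sqrt k$. For any $T$ with $|T|\le k$, one of these columns lies outside $T$. By separation, the convex hull of $\{\pm\phi_l:l\notin T\}$ contains the Euclidean ball of radius $b/\sqrt k$, which is the assertion. ∎
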